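# Nonmyopic Gaussian Process Optimization with Downsampled Macro-Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the Bayes-optimal value of nonmyopic *Gaussian process optimization* (GPO) can survive when most macro-actions are discarded. Suppose that each location offers at most $A$ macro-actions of length $\kappa$, and that $m^H$ macro-action sequences are selected for a horizon of $H$ stages before any data arrive. We prove that the best selection retains, in the worst case, a fraction

$$(1+o(1))\sqrt{\frac{1-m^{-2/\kappa}}{1-A^{-2/\kappa}}}$$

of the value as $m\to\infty$, uniformly in $A$ and $\kappa$. The worst case is over all horizons, covariance functions and noise levels. If the agent instead shortlists $m$ macro-actions one stage ahead, we identify the worst-case fraction exactly, for every $m$, with a one-stage quantization constant. The loss is then $\Theta(m^{-2/(\kappa+1)})$, rather than the usual quantization rate $m^{-2/\kappa}$. The proof yields a policy with a multiplicative guarantee whose number of samples per stage does not grow with the horizon.

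## I. Introduction

Nonmyopic *Bayesian optimization* (BO) selects each input with its effect on later selections in mind. To reach a long lookahead, Kharkovskii, Ling and Low [1] plan over macro-actions, which are sequences of $\kappa$ inputs executed without interruption. Their $\epsilon$-Macro-GPO policy comes within $\epsilon$ of the Bayes-optimal policy for the macro-actions it is given.

However, there may be far too many macro-actions. In the traffic experiment of [1], a location offers up to $1193$ of them, and $20$ are kept at random. The performance guarantee does not cover this step, whose cost is only measured empirically. Other planners take macro-actions from an expert [2] or generate them heuristically [3]. Limited contingency planning [4] finds the best plan with few branches. None of these works determines how much value a small selection must lose.

More is known about discretizing the observations. Stochastic sampling [1], deterministic sampling [5] and quantized scenario trees [6] have additive error bounds. These accumulate over the stages, so the prescribed branching grows with the horizon. The sample size in [1], for example, contains the factor $\kappa^{2H}(1+\sigma_y^2/\sigma_n^2)^{2H}$, where $\sigma_y^2$ and $\sigma_n^2$ are the signal and noise variances.

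This leads to the following question: *What fraction of the Bayes-optimal value can always be retained with $m$ macro-actions per stage, and must it decay with the horizon?*

The difficulty is that discarding a macro-action changes what the agent learns, and hence every later decision. A stage-by-stage analysis pays for this $H$ times. We instead use the fact that the total reward is affine in the standardized observations, so weakening all of them by a factor $\rho$ costs that factor only once. We then show that few macro-actions suffice to act on the weakened observations.

This paper answers the question for libraries fixed in advance (Theorem 1) and for shortlists fixed one stage ahead (Theorems 2 and 3). It also gives an explicit policy (Theorem 4). To our knowledge, these are the first guarantees for downsampling macro-actions in GPO. The matching worst cases use the squared exponential covariance function.

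## II. Modeling with Gaussian Processes and Macro-Actions

### A. Notations and Preliminaries

We use the model of [1]. In stage $t=1,\ldots,H$, the agent executes a macro-action $s_t\in\mathcal A(s_{t-1})\subseteq\mathcal S^\kappa$ and observes $z_t\in\mathbb R^\kappa$. The set $\mathcal A(s_{t-1})$ depends on the last location of $s_{t-1}$ and has at most $A<\infty$ members.

We write $\mathbf s=(s_1,\ldots,s_H)$ for a feasible *sequence* and $\mathbf s_t$ for its prefix of length $t$. The data after stage $t$ are $d_t$, and the prior data $d_0$ may be empty. Throughout, $G\sim\mathcal N(0,I_\kappa)$ and

$$D(x)\triangleq 1-x^{-2/\kappa}.$$

### B. Gaussian Process (GP)

The measurements are values of a GP $\{y_s\}_{s\in\mathcal S}$ plus independent Gaussian noise of variance $\sigma_n^2>0$. Given $d_t$ and $s_{t+1}$, the vector $z_{t+1}$ is Gaussian. Its mean $\mu_{s_{t+1}|d_t}$ is affine in the past measurements, and its covariance $\Sigma_{s_{t+1}|\mathbf s_t}$ does not depend on them. Let $\Psi_{t+1}$ be the Cholesky factor of this covariance, and define the *innovation*

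$$\xi_{t+1}\triangleq\Psi_{t+1}^{-1}(z_{t+1}-\mu_{s_{t+1}|d_t}).$$

## III. Downsampled Macro-GPO

### A. Problem Formulation

For an exploration weight $\beta\ge0$, the value of a policy $\pi$ is $V^\pi\triangleq\mathbb E\sum_{t=0}^{H-1}R(s_{t+1},d_t)$, where

$$R(s_{t+1},d_t)\triangleq\mathbf 1^\top\mu_{s_{t+1}|d_t}+0.5\beta\log|I+\sigma_n^{-2}\Sigma_{s_{t+1}|\mathbf s_t}|.$$

Our guarantees use only the following standard structure (Appendix A).

**Lemma 1.** *Under any policy, $\xi_t$ is standard Gaussian and independent of the past and of $s_t$. Policies correspond to rules that select $s_t$ from $\xi_1,\ldots,\xi_{t-1}$, possibly with independent randomness. There are deterministic $c(\mathbf s)\in\mathbb R$ and $b_t(\mathbf s)\in\mathbb R^\kappa$ such that*

$$\sum_{t=0}^{H-1}R(s_{t+1},d_t)=c(\mathbf s)+\sum_{t=1}^H b_t(\mathbf s)^\top\xi_t .$$

Here $c(\mathbf s)$ is the value of executing $\mathbf s$ without adapting. To remove the effect of a constant offset in the phenomenon, we measure a policy by its *gain*

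$$W^\pi\triangleq V^\pi-\min_{\mathbf s}c(\mathbf s),\qquad W^*\triangleq\max_\pi W^\pi .$$

With zero prior mean and no prior data, $\min c\ge0$. In that case $W^\pi\ge\rho W^*$ implies $V^\pi\ge\rho\max_{\pi'} V^{\pi'}$ for $\rho\in[0,1]$, and gain equals value when $\beta=0$. All worst cases below range over instances with $W^*>0$.

### B. Libraries Fixed in Advance

Keeping $m$ macro-actions at each location leaves at most $m^H$ sequences to search. Call any set of at most $m^H$ sequences an *$m$-library*. Its gain is the largest gain of a policy that always executes one of its sequences.

Let $F(m,A,\kappa)$ be the infimum, over all instances with these $A$ and $\kappa$, of the gain of the best $m$-library divided by $W^*$. The following is proved in Appendix C.

**Theorem 1.** *As $m\to\infty$, uniformly in $\kappa\ge1$ and $A\ge m$,*

$$F(m,A,\kappa)=(1+o(1))\sqrt{D(m)/D(A)} .$$

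*Remark 1.* For long macro-actions, $\kappa\gg\ln A$, the fraction becomes $\sqrt{\ln m/\ln A}$, and the formula is never smaller than this. For large $A$, reducing the number of sequences from $A^H$ to its square root therefore costs at most about $30\%$ of the gain.

### C. Shortlists Fixed One Stage Ahead

A library limits the branching only on average. We now impose the limit in every stage.

An *$m$-shortlist policy* commits, before seeing $z_t$, to at most $m$ candidates for $s_{t+1}$. An *$m$-ary plan* is a tree fixed in advance, with a macro-action at each node and at most $m$ children per node. The agent moves to a child after each observation. Such a plan is an $m$-shortlist policy and also stays within an $m$-library.

A *quantizer* $q$ is a finite Borel partition of $\mathbb R^\kappa$. Let $X_q$ be the centroid of the cell containing $G$, that is, the conditional mean of $G$ given its cell.

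**Definition 1.** $\Gamma(m,\kappa)$ is the largest $\rho\in[0,1]$ such that every convex $\phi:\mathbb R^\kappa\to\mathbb R$ satisfies

$$\sup_{q\text{ with at most }m\text{ cells}}\mathbb E\,\phi(X_q)\ \ge\ \mathbb E\,\phi(\rho G).\tag{1}$$

By monotone convergence, it suffices to test maxima of finitely many affine functions. For these, the right side is continuous and nondecreasing in $\rho$, so the largest $\rho$ exists.

The worst case over all horizons equals this one-stage constant (Appendix D).

**Theorem 2.** *Fix $m$ and $\kappa$. Over all instances, with any $A$ and $H$,*

$$\inf_{\text{instances}}\ \sup_{m\text{-shortlist }\pi}\frac{W^\pi}{W^*}=\inf_{\text{instances}}\ \sup_{m\text{-ary plans }\pi}\frac{W^\pi}{W^*}=\Gamma(m,\kappa).$$

Let $m^*(\rho,\kappa)$ be the least $m$ with $\Gamma(m,\kappa)\ge\rho$. We estimate it in Appendix E.

**Theorem 3.** *For all $\kappa\ge1$ and $\rho\in(0,1)$,*

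$$\frac{1+\rho\sqrt\kappa}{7\,(1-\rho^2)^{(\kappa+1)/2}}\ \le\ m^*(\rho,\kappa)\ \le\ \frac{135\,(1+\rho\sqrt\kappa)^3}{(1-\rho^2)^{(\kappa+1)/2}}.\tag{2}$$

*Moreover, there is a random quantizer $q$, independent of $G$ and with at most as many cells as the upper bound, such that*

$$\mathbb E\,\phi(X_q)\ge\mathbb E\,\phi(\rho G)\quad\text{for every convex }\phi.\tag{3}$$

*Remark 2.* The two bounds differ by a factor $O(\min\{\kappa,\ln(2m^*)\})$. Raising (2) to the power $2/(\kappa+1)$ makes the prefactors bounded, so

$$1-\Gamma(m,\kappa)=\Theta\big(m^{-2/(\kappa+1)}\big)$$

with universal constants. For $\kappa=1$ the loss is of order $1/m$, although the squared error of an optimal Gaussian quantizer is of order $1/m^2$ [7]. The lower bound obtains its extra factor from rare, large innovations.

*Remark 3.* Jensen's inequality gives $\mathbb E\phi(X_q)\le\mathbb E\phi(G)$. This underlies classical bounds in stochastic programming [8] and the monotone approximations of [9]. Inequality (3) runs in the opposite direction. No fixed quantizer satisfies it, because its centroids are bounded.

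### D. A Policy with Horizon-Free Sample Size

Draw independent copies $q_1,\ldots,q_H$ of the quantizer in (3). Let $q_t$ have cell probabilities $p_t^i$ and centroids $x_t^i$. With $\hat V_H\triangleq0$, solve

$$\hat V_t(d_t)\triangleq\max_{s_{t+1}\in\mathcal A(s_t)}\Big\{R(s_{t+1},d_t)+\sum_i p_{t+1}^i\hat V_{t+1}(d_{t+1}^i)\Big\},\tag{4}$$

where $d_{t+1}^i$ appends $s_{t+1}$ and the measurement $\mu_{s_{t+1}|d_t}+\Psi_{t+1}x_{t+1}^i$ to $d_t$.

The plan $\hat\pi$ walks down this search tree. It executes the maximizing macro-action, computes the innovation from the real data, and moves to the child whose cell contains it. Its guarantee is proved in Appendix F.

**Theorem 4.** *For every draw of the quantizers, $V^{\hat\pi}=\hat V_0(d_0)$. Averaged over the draw, $\mathbb E\,W^{\hat\pi}\ge\rho W^*$.*

*Remark 4.* For fixed $\kappa$, a relative loss of $\epsilon$ needs $O(\epsilon^{-(\kappa+1)/2})$ samples per macro-action, whatever the horizon, covariance function and noise. By Theorems 2 and 3, no plan can guarantee this with a smaller order of branching. The policy of [1] avoids exponential dependence on $\kappa$ for fixed $H$. It replans after every observation, so our lower bound does not apply to its sample size.

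## IV. Discussion

The experiments of [1] attach one list to each location. That form of downsampling admits no guarantee, even with the best choice of lists (Appendix G).

**Proposition 1.** *For every $m\ge2$ and $\epsilon>0$, there is a zero-mean instance with $\kappa=1$ and $A=m+1$ in which any restriction to $m$ macro-actions per location leaves a gain of at most $\epsilon W^*$.*

The retained macro-actions must therefore depend on more than the current location. Theorem 1 shows that letting them, and their number, depend on the route is enough.

Our results concern the size of good libraries and plans, and they have two computational limitations. The library in Theorem 1 is built from the Bayes-optimal policy. Recursion (4) needs no such knowledge, but it examines all $A$ macro-actions while planning and requires the cell probabilities and centroids. These last quantities do not depend on the instance and can be prepared beforehand.

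## V. Conclusion

The fraction of the Bayes-optimal gain that can be kept under downsampling does not decay with the horizon. It is asymptotically $\sqrt{D(m)/D(A)}$ for libraries and exactly $\Gamma(m,\kappa)$ for shortlists. We leave open the logarithmic gap in (2). We also do not know whether, for bounded $A$, a horizon-free guarantee holds for libraries in which every prefix has at most $m$ continuations.

## Appendix A: Proof of Lemma 1

The first claim follows by standardizing the conditional law of $z_t$. For a fixed sequence, the map from measurements to innovations is an invertible, triangular affine map. The two therefore carry the same information at every stage. Each reward is affine in the measurements, and hence in the innovations. ∎

From now on we subtract $\min c$ from $c$ and stack the vectors over the stages. Thus

$$c\ge0,\qquad W^\pi=\mathbb E[c(\mathbf s)+b(\mathbf s)^\top\xi].$$

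Facts (F1)–(F4) and Lemmas 4 and 5, used below, are in Appendix H.

## Appendix B: Construction of Worst-Case Instances

**Lemma 2.** *Let $\mathcal B\subset\mathbb R^\kappa$ be finite and $\emptyset\ne\mathcal T\subseteq\mathcal B^J$. For each $\delta\in(0,1)$, there is an instance with squared exponential covariance, zero mean, no prior data, $\beta=0$, $H=J+2$ and $A\le|\mathcal B|$. It carries independent $g_1,\ldots,g_J\sim\mathcal N(0,I_\kappa)$ and has the following properties, uniformly over policies as $\delta\to0$.*

*(a) Its sequences correspond to the tuples $(a_1,\ldots,a_J)\in\mathcal T$, with $a_j$ selected in stage $j+2$.*

*(b) $\delta^{-3/2}W^\pi=\mathbb E\sum_j a_j^\top g_j+O(\delta^{1/2})$.*

*(c) $g_j$ is independent of $d_j$, and $(z_{j+1}-z_1)/\delta-g_j\to0$ in $L^2$.*

*Proof.* Take the covariance $\exp(-\|s-s'\|^2/2)$ on $\mathbb R^{\kappa J+1}$ and $\sigma_n=\delta^2$. Name the first $\kappa J$ basis vectors $e_{j,i}$. Let $g_{j,i}$ be the derivative of $y$ at the origin along $e_{j,i}$. These derivatives are independent standard Gaussians.

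Stage $1$ visits the origin $\kappa$ times. For $j=1,\ldots,J+1$, stage $j+1$ visits

$$\delta e_{j,i}+\delta^{3/2}a_{j-1,i}\,e_{j-1,i},\qquad i=1,\ldots,\kappa,$$

where terms involving $e_{0,i}$ or $e_{J+1,i}$ are omitted. Shift the last location of each macro-action by at most $\delta^2$ along the remaining axis, using a different shift for each prefix. The current location then identifies the prefix, so $\mathcal A$ can enforce (a).

In $L^2$, we have $y_s=y_0+s^\top\nabla y_0+O(\|s\|^2)$. For each of the finitely many sequences, the sum of the measurements is therefore

$$\kappa Hy_0+\delta\sum_{j,i}g_{j,i}+\delta^{3/2}\sum_ja_j^\top g_j+O(\delta^2).$$

This gives (b). The same expansion gives the limit in (c).

Finally, $\operatorname{cov}[g_{j,i},y_s]=(s^\top e_{j,i})e^{-\|s\|^2/2}$. This vanishes at every location reachable in stages $1,\ldots,j$, which gives the independence. ∎

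## Appendix C: Proof of Theorem 1

Fix $\epsilon\in(0,1)$. "Large $m$" will mean large in terms of $\epsilon$ alone. Put

$$n=\kappa H,\quad L=H\ln m,\quad \rho^2=(1-\epsilon)\frac{D(m)}{D(A)},\quad \eta=\frac{\epsilon^2}{22}.$$

For $x>1$ we will use

$$\tfrac12\min\{1,\tfrac{2\ln x}{\kappa}\}\le D(x)\le\tfrac{2\ln x}{\kappa},\qquad 1-(1-\epsilon)D(x)\ge x^{-2(1-\epsilon)/\kappa}.\tag{5}$$

The last bound is Bernoulli's inequality.

The next lemma is a tail version of an information bound that is known, in expectation, from the entropy power inequality [10].

**Lemma 3.** *Let $\tilde\xi,\zeta\sim\mathcal N(0,I_n)$ be independent and $\xi=\rho\tilde\xi+\sqrt{1-\rho^2}\,\zeta$. Let $\mathbf s$ be a function of $\tilde\xi$ with at most $A^H$ values, and put $\imath=\ln[P(\mathbf s|\xi)/P(\mathbf s)]$. Then*

$$P\big(\imath>(1-\epsilon/2)L\big)\le5e^{-\eta^2L}.$$

*Proof.* Write $\gamma_u=\mathcal N(0,uI_n)$, and set

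$$\tau=A^{-2/\kappa},\quad v=1-\rho^2(1-\tau),\quad\lambda=\frac{\rho^2\tau}{v},\quad\alpha=\frac{1-v}{2v}.$$

Also set $x=\eta^2L$ and $\Delta=2\sqrt{nx}+2x$. We have $v\ge\epsilon$, so $\alpha\le1/(2\epsilon)$. With (5), this gives

$$-\tfrac n2\ln v\le(1-\epsilon)L,\qquad\alpha n\le L/\epsilon,\qquad\alpha\Delta\le2\eta L/\epsilon.\tag{6}$$

The channel from $\tilde\xi$ to $\xi$ maps $\gamma_\tau$ to $\gamma_v$, with squared correlation $\lambda\le1$. Let $T$ be the induced map from densities with respect to $\gamma_\tau$ to densities with respect to $\gamma_v$.

Let $h_{\mathbf s}$ be the $\gamma_\tau$-density of $\tilde\xi$ given $\mathbf s$. Let $f_{\mathbf s}$ be its restriction to $\|\tilde\xi\|^2\le n+\Delta$. By Bayes' rule,

$$\imath=\ln Th_{\mathbf s}(\xi)-\tfrac n2\ln v-\alpha\|\xi\|^2.\tag{7}$$

Call $\mathbf s$ *heavy* if $P(\mathbf s)\ge e^{-x}A^{-H}$. Since

$$\frac{d\gamma_1}{d\gamma_\tau}(u)=A^{-H}\exp\Big(\frac{\alpha}{\lambda}\|u\|^2\Big),$$

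a heavy $\mathbf s$ satisfies $f_{\mathbf s}^\lambda\le e^K$, where $K=x+\alpha(n+\Delta)$. As $\int f_{\mathbf s}\,d\gamma_\tau\le1$, hypercontractivity (F1) gives

$$\int(Tf_{\mathbf s})^{1+\eta}d\gamma_v\le\Big(\int f_{\mathbf s}^{1+\lambda\eta}d\gamma_\tau\Big)^{\frac{1+\eta}{1+\lambda\eta}}\le e^{\eta(1+\eta)K}.\tag{8}$$

Each of the following five events has probability at most $e^{-x}$.

1. $\mathbf s$ is not heavy.
2. $\|\tilde\xi\|^2>n+\Delta$.
3. $\|\xi\|^2<n-\Delta$.
4. Events 1 and 2 fail, and $\ln Tf_{\mathbf s}(\xi)>(1+\eta)K+x/\eta$.
5. Event 2 fails, and $Tf_{\mathbf s}(\xi)<e^{-x}Th_{\mathbf s}(\xi)$.

The first bound is a union bound, and the next two are (F2). For the last two, note that given $\mathbf s$, the law of $\xi$ restricted to the failure of event 2 is $Tf_{\mathbf s}\,d\gamma_v$. The fourth bound is then Markov's inequality with (8). The fifth follows from $\int Th_{\mathbf s}\,d\gamma_v=1$.

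Outside these events, (6) and (7) give

$$\imath\le(1-\epsilon)L+3x+\frac x\eta+\eta\alpha n+3\alpha\Delta\le\Big(1-\epsilon+\frac{11\eta}{\epsilon}\Big)L=\Big(1-\frac\epsilon2\Big)L.\qquad∎$$

*Main proof: lower bound on $F$.* Let $W'$ be the gain of the best $m$-library.

**Step 1: bounding the coefficients.** Libraries with one sequence give $c(\mathbf s)\le W'$.

Suppose that $\mathbf s$ and $\mathbf s'$ share their first $t$ macro-actions. Choosing between them by the sign of $(b_t(\mathbf s)-b_t(\mathbf s'))^\top\xi_t$ gains at least $\|b_t(\mathbf s)-b_t(\mathbf s')\|/\sqrt{2\pi}$. This quantity is therefore at most $W'$.

Fix one completion of each prefix $\mathbf s_t$, and subtract its vector $b_t$ from $b_t(\mathbf s)$. No policy's gain changes, because $\xi_t$ is independent of $\mathbf s_t$. We may thus assume

$$\|b(\mathbf s)\|\le B\triangleq\sqrt{2\pi H}\,W'.$$

**Step 2: weakening the observations.** Run a deterministic Bayes-optimal policy on $\tilde\xi=\rho\xi+\sqrt{1-\rho^2}\,\zeta'$, where $\zeta'$ is independent standard Gaussian noise. The triple $(\tilde\xi,\xi,\mathbf s)$ is as in Lemma 3. Since $\mathbb E[\xi|\tilde\xi]=\rho\tilde\xi$ and $c\ge0$, the gain is

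$$\mathbb E\,c(\mathbf s)+\rho\,\mathbb E\,b(\mathbf s)^\top\tilde\xi\ge\rho W^*.$$

**Step 3: fixing the randomness in advance.** We apply the exponential race of [11] at every prefix, ignoring prefixes of probability zero. For a prefix $w$ with parent $u$, put

$$p_w=\frac{P(w|\xi)}{P(u|\xi)}>0,\qquad \bar p_w=\frac{P(w)}{P(u)}.$$

If $w$ has length $t$, then $p_w$ depends only on $\xi_1,\ldots,\xi_{t-1}$.

Give each $w$ an independent unit exponential variable $E_w$, and move to the child minimizing $E_w/p_w$. This is a valid policy. It selects $w$ with probability $p_w$, so it reproduces the law of $(\xi,\mathbf s)$ from Step 2.

Let $r_w$ be the rank of $E_w/\bar p_w$ among the children of $u$, in increasing order. The ranks do not depend on $\xi$. Given $\xi$ and that $w$ wins, $S=E_w/p_w$ is a unit exponential. Each other $E_{w'}$ then equals $p_{w'}S$ plus an independent unit exponential. Hence $w'$ outranks $w$ with conditional probability at most $\bar p_{w'}Sp_w/\bar p_w$, and the conditional mean of $r_w$ is at most $1+p_w/\bar p_w$.

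Let $r(\mathbf s)$ be the product of the ranks along $\mathbf s$. Different races use independent variables, so

$$\mathbb E[r(\mathbf s)\mid\xi,\mathbf s]\le\prod_w\Big(1+\frac{p_w}{\bar p_w}\Big)=e^{\imath}\prod_w\Big(1+\frac{\bar p_w}{p_w}\Big).$$

Given $\xi$, the last product has mean $\sum_{\mathbf s}\prod_w(p_w+\bar p_w)=2^H$. Thus $\mathbb E[e^{-\imath}r(\mathbf s)]\le2^H$. Put $M=e^{(1-\epsilon/4)L}$. Lemma 3 and Markov's inequality give, for large $m$,

$$P(r(\mathbf s)>M)\le5e^{-\eta^2L}+2^He^{-\epsilon L/4}\le6e^{-\eta^2L}.\tag{9}$$

**Step 4: truncating.** Keep the sequences with $r(\mathbf s)\le M$. A sequence is determined by its ranks. With $\sigma=1+\epsilon/4$, the number kept is therefore at most

$$M^\sigma\Big(\sum_{k\ge1}k^{-\sigma}\Big)^H\le\Big(m^{1-\epsilon^2/16}(1+4/\epsilon)\Big)^H\le m^H$$

for large $m$.

Follow the race until the next move would push the product of ranks above $M$. From then on, take children of rank one. The resulting sequence $\mathbf s'$ lies in the library and equals $\mathbf s$ outside the event in (9). For each value of the $E_w$, this policy gains at most $W'$.

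Any $k$ centered Gaussians of variance at most one satisfy $\mathbb E\max_iZ_i^2\le4\ln k+2$, because $\mathbb Ee^{Z_i^2/4}\le\sqrt2$. Hence $\mathbb E(b(\mathbf s')^\top\xi)^2\le B^2(4L+2)$. The decomposition of $\xi$ in Lemma 3, together with (5), gives

$$\mathbb E(b(\mathbf s)^\top\xi)^2\le B^2\big(1+\rho^2\min\{n,4H\ln A+2\}\big)\le B^2(8L+3).$$

By Cauchy–Schwarz, truncation loses at most

$$\sqrt6\,e^{-\eta^2L/2}\big(W'+2B\sqrt{8L+3}\big).$$

Since $H\le L$ and $L\ge\ln m$, this is at most $\epsilon W'$ for large $m$. Therefore $W'\ge\rho W^*/(1+\epsilon)$.

*Main proof: upper bound on $F$.* If $\kappa\le1/\epsilon$, then $D(m)\ge1-\epsilon$ for large $m$, and the trivial bound $F\le1$ suffices.

Otherwise, $\mathbb E\|G\|\ge\sqrt{\kappa-1}\ge\sqrt{(1-\epsilon)\kappa}$. Put $z^2=(1-\epsilon)D(A)$. By (5), the size required in Lemma 4 is at most $(2+2\sqrt{\pi\ln A})A^{1-\epsilon}$, which is at most $A$ for large $m$. Some set $\mathcal B$ of at most $A$ unit vectors thus satisfies

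$$\mathbb E\max_{a\in\mathcal B}a^\top G\ge(1-\epsilon)\sqrt{\kappa D(A)}.$$

Apply Lemma 2 with $\mathcal T=\mathcal B^J$. Acting greedily on the estimates in (c) gives

$$\liminf_{\delta\to0}\delta^{-3/2}W^*\ge J(1-\epsilon)\sqrt{\kappa D(A)}.$$

Within an $m$-library, the stacked vector $\mathbf a$ takes at most $m^H$ values. By Cauchy–Schwarz and (F3),

$$\mathbb E\,\mathbf a^\top\mathbf g\le\sqrt J\,\big(\mathbb E\|\mathbb E[\mathbf g|\mathbf a]\|^2\big)^{1/2}\le J\sqrt{\kappa\big(1-m^{-2H/(\kappa J)}\big)}.$$

Letting $\delta\to0$ and then $J\to\infty$ gives $F\le(1-\epsilon)^{-1}\sqrt{D(m)/D(A)}$. ∎

## Appendix D: Proof of Theorem 2

*Plans attain $\Gamma$.* Let $\rho=\Gamma(m,\kappa)$. Define

$$U_H(\mathbf s,x_{1:H})=c(\mathbf s)+\sum_tb_t(\mathbf s)^\top x_t,\qquad U_t(\mathbf s_t,x_{1:t})=\max_{s_{t+1}}\mathbb E\,U_{t+1}(\mathbf s_{t+1},x_{1:t},\rho G).\tag{10}$$

Each $U_t$ is convex and Lipschitz in $x_{1:t}$. Since $c\ge0$,

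$$U_0=\max_\pi\mathbb E[c(\mathbf s)+\rho\,b(\mathbf s)^\top\xi]\ge\rho W^*.$$

Fix $\eta>0$ and build a plan from the root. At the node $(\mathbf s_t,x_{1:t})$, execute a maximizer in (10). Choose a quantizer attaining (1) within $\eta/H$ for $\phi=U_{t+1}(\mathbf s_{t+1},x_{1:t},\cdot)$. Let $x_{t+1}$ be the centroid of the cell containing $\xi_{t+1}$. Summing over the stages gives $\mathbb E\,U_H\ge U_0-\eta$.

Reaching a given leaf means that $\xi$ lies in a fixed product of cells. Hence $\mathbb E[\xi_t\mid\text{leaf}]=x_t$, and the gain of the plan equals $\mathbb E\,U_H$. Now let $\eta\to0$.

*Shortlists cannot exceed $\Gamma$.* Let $\Gamma(m,\kappa)<\rho\le1$. Then (1) fails for some

$$\phi(x)=\max_{a\in\mathcal B}\{a^\top x-k(a)\}$$

with $\mathcal B$ finite. Let $S$ denote the left side of (1). Let $a(G)$ be the maximizer at $\rho G$, which is locally constant outside a null set. Put $\bar k=\mathbb E\,k(a(G))$ and $w=\mathbb E\,a(G)^\top G$.

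Since $\mathbb E\phi(\rho G)=\rho w-\bar k$, some $\eta>0$ satisfies

$$S+\bar k+\eta<\rho w.\tag{11}$$

Also $S\ge\phi(0)\ge-\bar k$, so $w>0$. Apply Lemma 2 with

$$\mathcal T=\Big\{(a_1,\ldots,a_J):\sum_jk(a_j)\le J(\bar k+\eta)\Big\}.$$

Consider the rule that selects $a(g_j)$ whenever the resulting prefix has a completion in $\mathcal T$, and otherwise selects a minimizer of $k$. By the law of large numbers, the probability that it ever deviates from $a(g_j)$ tends to zero as $J\to\infty$. By Cauchy–Schwarz, it achieves $\mathbb E\sum_ja_j^\top g_j=J(w-o(1))$. Applying the rule to the estimates in Lemma 2(c) gives

$$\liminf_{\delta\to0}\delta^{-3/2}W^*\ge J(w-o(1)).$$

Under an $m$-shortlist policy, the list for $a_j$ is fixed before $z_{j+1}$ is seen, so it is independent of $g_j$. For any list $\mathcal B'$, partitioning $\mathbb R^\kappa$ by the best member of the list gives a quantizer $q$ with

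$$\mathbb E\max_{a\in\mathcal B'}\{a^\top G-k(a)\}\le\mathbb E\,\phi(X_q)\le S.$$

Summing over $j$ and using the constraint in $\mathcal T$ yields $\mathbb E\sum_ja_j^\top g_j\le J(S+\bar k+\eta)$. By (11), the retained fraction is below $\rho$ for large $J$ and small $\delta$. ∎

## Appendix E: Proof of Theorem 3

*Lower bound.* Consider a cell with probability $p$ and centroid $x$, and put $r=\|x\|$. Jensen's inequality gives $e^{r^2/2}=\mathbb Ee^{x^\top G}\ge pe^{r^2}$, so $pe^{r^2/2}\le1$.

Let $\varphi$ be the standard normal density. For $u\ge0$, Jensen's inequality and the bound $P(G_1>u)\ge u\varphi(u)/(1+u^2)$ give

$$p(r-u)\le\mathbb E(G_1-u)_+\le\frac{\varphi(u)}{1+u^2}.$$

If $r\le1$, take $u=0$. If $r>1$, take $u=r-1/r$, for which $1+u^2\ge3r^2/4$ and $u^2\ge r^2-2$. In both cases

$$pre^{r^2/2}\le\frac{4e}{3\sqrt{2\pi}}<\frac32 .$$

The convex function $\phi(x)=(1+\|x\|)e^{\|x\|^2/2}$ therefore satisfies $\mathbb E\phi(X_q)\le5m/2$ whenever $q$ has at most $m$ cells. Direct integration gives

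$$\mathbb E\,\phi(\rho G)=\frac{\sqrt{1-\rho^2}+\rho\,\mathbb E\|G\|}{(1-\rho^2)^{(\kappa+1)/2}}.$$

Since $\mathbb E\|G\|\ge\sqrt{2\kappa/\pi}$, the numerator is at least $\sqrt{2/\pi}\max\{1,\rho\sqrt\kappa\}\ge(1+\rho\sqrt\kappa)/\sqrt{2\pi}$. Now (1) and $\frac52\sqrt{2\pi}<7$ give the lower bound.

*Upper bound.* We quantize the length $Y=\|G\|$ and the direction $\Theta=G/Y$ separately, as in [12]. Put

$$n=1+\Big\lceil\frac{3\kappa\rho^2}{1-\rho^2}\Big\rceil,\qquad z=\frac{\rho n}{n-1}\le2\rho.$$

Then $z^2-\rho^2\le3\rho^2/(n-1)\le(1-\rho^2)/\kappa$. Because $(1-1/\kappa)^{-(\kappa-1)/2}\le\sqrt e$ for $\kappa\ge2$, Lemma 4 supplies a random set of at most

$$9(1+\rho\sqrt\kappa)(1-\rho^2)^{-(\kappa-1)/2}$$

unit vectors. For $\kappa=1$, use $\{-1,1\}$.

Let $\theta$ be the member of this set nearest to $\Theta$. By orthogonal invariance, $\theta$ is uniform on the sphere and $\mathbb E[\Theta|\theta]=z'\theta$ for some $z'\ge z$.

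Independently, quantize $Y$ by Lemma 5, obtaining $\hat Y$. This uses $5n+1\le15(1+\rho\sqrt\kappa)^2/(1-\rho^2)$ intervals. The product quantizer $q$ thus has no more cells than the upper bound in (2).

Length and direction are independent, so $\mathbb E[X_q|\hat Y,\theta]=z'\hat Y\theta$. For convex $\phi$, the function $r\mapsto\mathbb E\phi(r\theta)$ is convex and even, hence nondecreasing on $[0,\infty)$. Jensen's inequality and Lemma 5 give

$$\mathbb E\phi(X_q)\ge\mathbb E\phi(z\hat Y\theta)\ge\mathbb E\phi\big(z(1-1/n)Y\theta\big)=\mathbb E\phi(\rho G).$$

This proves (3), and hence (1). ∎

## Appendix F: Proof of Theorem 4

Let $\hat U_t$ be defined by (10), with the expectation over $\rho G$ replaced by the weighted average over the centroids of $q_{t+1}$. By Lemma 1, this is recursion (4) with the past rewards included and $\min c$ subtracted. The product-of-cells argument in Appendix D gives $W^{\hat\pi}=\hat U_0$, which is the first claim.

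We show by backward induction that $\mathbb E\hat U_t\ge U_t$ pointwise. Equality holds at $t=H$. For $t<H$, the function $\hat U_{t+1}$ is independent of $q_{t+1}$, so

$$\mathbb E\,\hat U_t(\mathbf s_t,x_{1:t})\ge\max_{s_{t+1}}\mathbb E\,U_{t+1}(\mathbf s_{t+1},x_{1:t},X_{q_{t+1}})\ge U_t(\mathbf s_t,x_{1:t}).$$

The last step is (3). Thus $\mathbb E\,W^{\hat\pi}\ge U_0\ge\rho W^*$. ∎

## Appendix G: Proof of Proposition 1

The agent starts at a hub, from which it can move to one of $m$ probes or to a gate. Each probe leads back to the hub. The gate leads to one of two exits, and both exits lead to an absorbing sink. Set $H=2m+2$, $\sigma_n=1$ and $\beta=0$.

Let $g$ be standard Gaussian. Independently, let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$ projected onto $\sum_i\zeta_i=0$. For a large parameter $M$, the GP equals $g+M\zeta_i$ at probe $i$, equals $\pm M^2g$ at the two exits, and is zero elsewhere.

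Visiting every probe and summing the measurements reveals $mg$ up to noise of variance $m$. Hence $W^*=\Omega(M^2)$ as $M\to\infty$.

A list of size $m$ at the hub omits the gate or a probe. If it omits the gate, the exits are unreachable. Otherwise, at most $m-1$ probes are reachable. Their variables $\zeta_i$ have a nonsingular covariance matrix, so the conditional mean of $g$ given their exact GP values has $L^2$ norm $O(1/M)$. The exits then contribute $O(M)$. The probes contribute $O(M)$ in either case, so the retained fraction is $O(1/M)$. ∎

## Appendix H: Auxiliary Results

We use the following published facts.

**(F1)** [13] Let $X,X'$ be jointly Gaussian vectors whose coordinate pairs are independent and have correlation $\sqrt\lambda$. For $\eta>0$, $\|\mathbb E[f(X)|X']\|_{1+\eta}\le\|f(X)\|_{1+\lambda\eta}$.

**(F2)** [14] Let $\xi\sim\mathcal N(0,I_n)$ and $x>0$. Each of the events $\|\xi\|^2>n+2\sqrt{nx}+2x$ and $\|\xi\|^2<n-2\sqrt{nx}$ has probability at most $e^{-x}$.

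**(F3)** [15, Ch. 10] If $\mathbf g\sim\mathcal N(0,I_n)$ and $\mathbf a$ takes at most $k$ values, then $\mathbb E\|\mathbf g-\mathbb E[\mathbf g|\mathbf a]\|^2\ge nk^{-2/n}$.

**(F4)** [16], [17] Let a real variable $Z$ have a log-concave density. Then its distribution and survival functions are log-concave, $\mathbb E[Z-r\mid Z>r]$ is nonincreasing in $r$, and $P(Z\le\mathbb EZ)\ge1/e$.

**Lemma 4.** *Let $\kappa\ge2$ and $0<z<1$. Let $M$ be an integer with*

$$M\ge(2+z\sqrt{2\pi\kappa})(1-z^2)^{-(\kappa-1)/2}.$$

*There is a random set of $M$ unit vectors, with an orthogonally invariant law, such that $\mathbb E\max_\theta\theta^\top u\ge z$ for every unit vector $u$.*

*Proof.* For $\kappa=2$, take a uniformly rotated regular $M$-gon. Since $M^2\ge4/(1-z^2)$, the expected maximum is

$$\frac M\pi\sin\frac\pi M\ge1-\frac{\pi^2}{6M^2}\ge1-\frac{\pi^2}{12}(1-z)\ge z.$$

For $\kappa\ge3$, take independent uniform vectors. The variable $Z=\theta^\top u$ has a log-concave density proportional to $(1-t^2)^{(\kappa-3)/2}$. Put $\nu=\mathbb E|Z|=\mathbb E|G_1|/\mathbb E\|G\|\ge\sqrt{2/(\pi\kappa)}$.

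Integration gives $\mathbb E[Z;Z>z]=\frac\nu2(1-z^2)^{(\kappa-1)/2}$, and (F4) gives $\mathbb E[Z|Z>z]\le z+\nu$. Dividing shows that $P(Z>z)\ge1/M$.

The maximum of $M$ independent copies of $Z$ is therefore at most $z$ with probability at most $(1-1/M)^M<1/e$. By (F4), this maximum also has a log-concave density, and so its mean is at least $z$. ∎

**Lemma 5.** *Let $Y=\|G\|$ and let $n\ge2$ be an integer. There is a random partition of $[0,\infty)$ into $5n+1$ intervals, independent of $Y$, with the following property. If $\hat Y$ is the conditional mean of $Y$ given the partition and its interval, then*

$$\mathbb E\psi(\hat Y)\ge\mathbb E\psi\big((1-1/n)Y\big)$$

*for every nondecreasing convex $\psi$ on $[0,\infty)$.*

*Proof.* The density of $Y$ is log-concave. So $\Lambda(r)=-\ln P(Y>r)$ is convex and increasing with $\Lambda(0)=0$, and its inverse $h$ is concave.

Put $u_j=j^2/(8n)$, and draw $K$ with $P(K=k)=2^{1-k}$ for $k\ge2$. Cut $[0,\infty)$ at the points

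$$h(u_j),\ \ j=1,\ldots,4n,\qquad\text{and}\qquad h(Kn+i),\ \ i=1,\ldots,n.$$

It suffices to treat $\psi(r)=(r-c)_+$ with $c>0$. Put $c'=c/(1-1/n)$, and let $Q=(1-1/n)\mathbb E(Y-c')_+$ be the required lower bound. For any cut point $\tau$,

$$\mathbb E[(\hat Y-c)_+\mid K]\ge I(\tau)\triangleq\mathbb E[Y-c;\,Y>\tau].$$

*Case 1: $\Lambda(c)\le2n$.* Choose $j\le4n$ with $u_{j-1}<\Lambda(c)\le u_j$, and let $\tau=h(u_j)\ge c$. If $\tau\le c'$, then $I(\tau)\ge Q$ by comparing the integrands pointwise.

Otherwise, put $\Delta=u_j-u_{j-1}\le j/(4n)\le1$. Concavity gives $\tau-h(u_{j-1})\le\tau\Delta/u_j$. Using $e^\Delta-1\le2\Delta$,

$$I(\tau)-Q\ge\frac1n\mathbb E[Y;Y>\tau]-\mathbb E[Y-c';\,c'<Y\le\tau]\ge\tau e^{-u_j}\Big(\frac1n-\frac{2\Delta^2}{u_j}\Big)\ge0.$$

*Case 2: $kn<\Lambda(c)\le(k+1)n$ for some $k\ge2$.* With probability $2^{1-k}$, the point $\tau=h(\lceil\Lambda(c)\rceil)\ge c$ is a cut point. By convexity,

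$$\Lambda(c')\ge\frac{\Lambda(c)}{1-1/n}\ge\Lambda(c)+k\ge\Lambda(\tau)+k-1.$$

Thus $\tau\le c'$ and $P(Y>\tau)\ge e^{k-1}P(Y>c')$. By (F4),

$$I(\tau)\ge\mathbb E(Y-\tau)_+\ge e^{k-1}\mathbb E(Y-c')_+\ge2^{k-1}Q.$$

Averaging over $K$ gives $\mathbb E(\hat Y-c)_+\ge Q$. ∎
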